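# Distributed Sensing Under a Sparse Filtering Model: Achievability by Counting Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two real vectors of length $N$, related by circular convolution with an unknown $K$-sparse filter, are measured linearly by separate sensors. Hormati, Roy, Lu and Vetterli gave a region of sampling pairs that allow almost sure reconstruction when the input and the filter coefficients have non-singular distributions. We prove their bound by a single count of parameters. For $1\le K<N$ and any fixed distribution of this kind, almost every pair of sensing matrices succeeds, provided that each sensor takes more than $K$ samples and the two together take more than $N+K$. This is their region for even $K$, and it removes their extra sample for odd $K$. The result concerns uniqueness from exact samples and gives no efficient decoder.

## 1. Introduction

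Suppose that one sensor observes the input of an unknown filter with $K$ taps and another observes its output, both of length $N$. The sensors cannot communicate. They report $M_1$ and $M_2$ fixed linear measurements to a decoder, which must determine both signals. Hormati, Roy, Lu and Vetterli [1] showed that recovering *every* signal pair takes $N$ samples per sensor. Their main result [1, Proposition 2] is that, under non-singular distributions, recovery *with probability one* is possible if

$$
M_1,\,M_2\ge\min\{K+r,N\},\qquad M_1+M_2\ge\min\{N+K+r,2N\},\tag{1}
$$

where $r=1$ for even $K$ and $r=2$ for odd $K$. The proof sketched there builds a decoder in the Fourier domain, which identifies the filter first and then fills in the missing frequencies. A journal treatment appeared in [2]. Our comparisons refer to the text of [1], and we have not checked them against the full text of [2].

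The three inequalities in (1) resemble those of Slepian and Wolf [3], and we model our proof on Cover's random binning proof of that theorem [4]. The encoders are chosen at random, and a wrong answer is classified by whether it is wrong about the first signal, the second, or both. Here these answers have $K$, $K$ and $N+K$ free parameters, so each inequality excludes one kind of error.

The counting tools have a long history. For a single unconstrained matrix, it is known that one measurement more than the dimension of the model gives almost sure recovery [5, 6, 7]. We use Fubini's theorem as in [6], and our count is an elementary form of the dimension argument familiar from phase retrieval [8]. These single-matrix theorems do not apply directly to block-diagonal measurements. Neither does the extension in [9], which draws its measurements from one irreducible variety lying in no hyperplane. In distributed compressed sensing [10], Duarte et al. [11, Theorem 3] obtained Slepian–Wolf type conditions for Gaussian matrices by a bipartite matching argument. Their models are unions of subspaces, whereas the present one is bilinear. None of these results is used in our proofs.

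Section 2 recalls the model. Section 3 treats universal recovery briefly and then proves (1) with $r=1$ for every $K$. Section 4, which the main proof does not need, gives explicit matrices for distributions with a joint density.

## 2. The Correlation Model

Throughout, $1\le K\le N$. For $v\in\mathbb R^N$, let $C_v$ be the circulant matrix with first column $v$. Circular convolution satisfies $v\circledast w=C_vw=C_wv$ and $C_{v\circledast w}=C_vC_w$. The eigenvalues of $C_v$ are the DFT coefficients $V[m]$ of $v$. The three definitions in this paper are those of [1].

**Definition 1 (Correlation Model).** The set of admissible signal pairs is

$$
\mathcal X=\{(x_1,x_2)\in\mathbb R^N\times\mathbb R^N:\ x_2=C_hx_1\text{ for some }h\in\mathbb R^N\text{ with }\|h\|_0=K\}.
$$

Sensor $i$ applies a matrix $A_i\in\mathbb R^{M_i\times N}$. We write $Ax=(A_1x_1,A_2x_2)$ and regard $A=(A_1,A_2)$ as a point of $\mathbb R^D$, where $D=N(M_1+M_2)$. The pairs that the decoder cannot determine form the set

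$$
B(A)=\{x\in\mathcal X:\ Ax'=Ax\text{ for some }x'\in\mathcal X,\ x'\ne x\}.
$$

## 3. Bounds

### 3.1 Universal Recovery

**Definition 2 (Universal Achievability).** The pair $(M_1,M_2)$ is *universally achievable* if $B(A)$ is empty for some $A\in\mathbb R^D$.

The universal bound [1, Proposition 1] follows from a change of sign.

**Proposition 1.** *The pair $(M_1,M_2)$ is universally achievable exactly when $M_1,M_2\ge N$.*

**Proof.** If $M_1,M_2\ge N$, take both matrices injective. Conversely, let $M_i<N$ and choose $u\ne0$ with $A_iu=0$. Take $h$ with one entry equal to $K$, another $K-1$ entries equal to $1$, and the rest zero. Then $C_h$ is strictly diagonally dominant, hence invertible, so some $x\in\mathcal X$ with filter $h$ has $x_i=u$. Negating $x_i$ gives a different pair, with filter $-h$ and the same samples. ∎

### 3.2 Almost Sure Recovery

Now fix a probability distribution for $(x_1,h)$, and hence for $x$.

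**Definition 3 (Almost Sure Achievability).** The pair $(M_1,M_2)$ is *almost surely achievable* if $\mathbb P\{x\in B(A)\}=0$ for some $A\in\mathbb R^D$.

As in [1], we assume that $x_1\in\mathbb R^N$ and the vector $c\in\mathbb R^K$ of non-zero filter coefficients have *non-singular* distributions. We need only that each lies in any given proper linear subspace with probability zero. They need not be independent.

This assumption makes $C_{x_2}$ invertible almost surely. Indeed, its eigenvalues are $X_1[m]H[m]$. The first factor is a non-zero linear function of $x_1$, and for each of the finitely many supports of $h$, the second is a non-zero linear function of $c$.

Besides Fubini's theorem, we use one fact from calculus: *a rational map from an open subset of $\mathbb R^d$ to $\mathbb R^D$, with $d<D$, has an image of Lebesgue measure zero.* To see this, write the domain as a countable union of closed cubes, on each of which the map is Lipschitz. Cutting such a cube into $L^d$ equal subcubes covers its image by balls of total volume $O(L^{d-D})$, which tends to zero.

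**Proposition 2.** *Fix a distribution under which $x_1$ and $c$ are non-singular, or more generally one under which $C_{x_2}$ is almost surely invertible. If*

$$
M_1,\,M_2\ge\min\{K+1,N\},\qquad M_1+M_2\ge\min\{N+K+1,2N\},\tag{2}
$$

*then $\mathbb P\{x\in B(A)\}=0$ for Lebesgue almost every $A\in\mathbb R^D$. In particular, every pair satisfying (1) is almost surely achievable.*

**Proof.** If $K=N$, then $M_1,M_2\ge N$ and almost every $A_i$ is injective. So let $K<N$, and fix $x\in\mathcal X$ with $C_{x_2}$ invertible. We show that the set of $A$ with $x\in B(A)$ has measure zero.

Suppose that $Ax'=Ax$, where $x'\in\mathcal X\setminus\{x\}$ has filter $h'$. Let $I=\{i:x_i'\ne x_i\}$. Once $I$ and the support of $h'$ are given, $x'$ is a rational function of fewer than $\sum_{i\in I}M_i$ parameters:

| $I$ | $x'$ | Parameters | Count, by (2) |
|---|---|---|---|
| $\{1\}$ | $(C_{h'}^{-1}x_2,\ x_2)$ | non-zero entries of $h'$ | $K<M_1$ |
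| $\{2\}$ | $(x_1,\ C_{h'}x_1)$ | non-zero entries of $h'$ | $K<M_2$ |
| $\{1,2\}$ | $(x_1',\ C_{h'}x_1')$ | $x_1'$ and non-zero entries of $h'$ | $N+K<M_1+M_2$ |

The inverse in the first row exists because $C_{h'}C_{x_1'}=C_{x_2}$ in that case.

For each $i\in I$, put $u_i=x_i'-x_i$ and choose an index $n_i$ with $u_i[n_i]\ne0$. Writing $a_{i,n}$ for the columns of $A_i$, we solve $A_iu_i=0$ for one column:

$$
a_{i,n_i}=-\sum_{n\ne n_i}\frac{u_i[n]}{u_i[n_i]}\,a_{i,n}.\tag{3}
$$

Thus $\sum_{i\in I}M_i$ entries of $A$ are rational functions of the other entries and of fewer than $\sum_{i\in I}M_i$ parameters. Hence $A$ lies in the image of a rational map of fewer than $D$ variables. Since $x$ is fixed, this map depends only on $I$, the support of $h'$ and the indices $n_i$. There are finitely many such maps, and each image has measure zero, as required.

Finally, let $x$ be random. By Fubini's theorem,¹

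$$
\int_{\mathbb R^D}\mathbb P\{x\in B(A)\}\,dA=\mathbb E\big[\operatorname{vol}\{A:x\in B(A)\}\big]=0,
$$

so the integrand vanishes for almost every $A$. ∎

¹ The set $\{(x,A):x\in B(A)\}$ is Borel, because it is the projection of the $\sigma$-compact set $\{(x,x',A)\in\mathcal X\times\mathcal X\times\mathbb R^D: x\ne x',\ Ax=Ax'\}$.

In particular, matrices with independent standard Gaussian entries succeed with probability one. They are drawn once and then kept fixed. The null set of unsuitable matrices may depend on the signal distribution.

The count replaces three steps that a full version of the Fourier argument in [1] has to carry out.

1. **Identifying the filter.** That argument needs a separate uniqueness theorem for sparse vectors from $K+r$ real Fourier measurements. Our proof uses no sparse recovery theorem and no rank property of Fourier submatrices.
2. **Sharing the remaining frequencies.** Assigning whole frequencies to the sensors does not reach every pair in (1). For $N=5$, $K=2$ and $M_1=M_2=4$, one complex frequency remains while each sensor has one real sample left, so a further argument is needed. The table treats all divisions of the samples at once.
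3. **Tracking parity.** The zero frequency and whole conjugate pairs supply an odd number of real samples, which is the origin of $r$. Parity plays no part in the count. For example, when $K=1$ and $N\ge3$, the pair $(N,2)$ satisfies (2) but not (1).

## 4. Explicit Sensing Matrices

When $(x_1,c)$ has a joint density, the same count gives matrices that can be written down without knowing that density. We use the classical device of replacing random numbers by algebraically independent ones.

**Proposition 3.** *Assume (2), and let the $D$ entries of $A$ be algebraically independent over $\mathbb Q$. Then $\mathbb P\{x\in B(A)\}=0$ whenever $(x_1,c)$ has a density on $\mathbb R^{N+K}$.*

**Proof.** If $K=N$, each $A_i$ has a non-zero $N\times N$ minor and is injective. Let $K<N$. For every non-zero polynomial $p$ over $\mathbb Q$ in $D+N+K$ variables, $p(A,\cdot)$ is a non-zero polynomial, so $p(A,x_1,c)\ne0$ almost surely. There are countably many such $p$. Almost surely, therefore, the entries of $A$ are algebraically independent over the field $F=\mathbb Q(x_1,c)$, and $C_{x_2}$ is invertible.

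If such an $x$ belonged to $B(A)$, the table and (3) would place all $D$ entries of $A$ in a field generated over $F$ by fewer than $D$ numbers. That field has transcendence degree less than $D$ over $F$, a contradiction. ∎

For instance, the entries may be the numbers $\exp(2^{j/D})$, $0\le j<D$, in any order. The exponents are linearly independent over $\mathbb Q$ because $z^D-2$ is irreducible. The Lindemann–Weierstrass theorem [12, Chapter 1] states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over $\mathbb Q$.

## 5. Conclusions

Under the assumptions of [1], the almost sure bound follows from comparing, for each of three kinds of wrong answer, its number of parameters with the number of samples it must match. The comparison also shows that the extra sample for odd $K$ is unnecessary. We have not addressed a converse to (2), noise, or decoding cost. For efficient reconstruction, the annihilating filter scheme of [1], which uses $2K+1$ in place of $K+1$, offers something that this argument does not.
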